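# Bandit Convex Optimization Beyond Quadratics: Optimal Regret and Robustness for Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization when the losses are close to convex *analytic* functions. This class contains convex polynomials, logistic losses and log-sum-exp losses, and it imposes no lower bound on curvature. On the $d$-dimensional Euclidean ball, we give an algorithm with regret

$$\tilde O\big(\sqrt k\,d^{5/4}\sqrt T+k\sqrt d\,\epsilon T\big).$$

Here $1/k$ is the radius of analyticity (for polynomials, $k$ can be taken to be the degree) and $\epsilon$ is the mis-specification. The bound holds with high probability against adaptive adversaries, and each round takes $O(d^2)$ operations.

We prove that both terms are optimal up to logarithmic factors for constant $k$, and that the second is optimal for all $k\le d^{1/4}$. The best previous bound for this class was $\tilde O(d^{3/2}\sqrt T)$, with $\epsilon=0$. General convex losses force regret of order $d^{4/3}\sqrt T$, so smoothness alone lowers the minimax rate. For quadratic losses we also show that the price $\sqrt d\,\epsilon T$ is attainable on every convex body.

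**Keywords:** Bandit Convex Optimization, Higher-Order Smoothness, Mis-specification, Newton's Method

## 1. Introduction

A learner chooses points $y_1,\dots,y_T$ in a convex body $\mathcal X\subset\mathbb R^d$. Before round $t$, an adversary fixes a loss $f_t$, of which the learner sees only the value $f_t(y_t)$. The learner wants to keep small the regret

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(y_t)-\inf_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

Suggala, Ravikumar and Netrapalli (2021) asked three things of an algorithm: cheap iterations, optimal regret with high probability against adaptive adversaries, and robustness when the loss model is slightly wrong. For convex quadratics, their bandit Newton method has regret $\tilde O(d^{16}\sqrt T)$ and tolerates errors of size $O(d/\sqrt T)$. They closed by asking about generalized linear models, and about the use of derivative estimates for highly smooth losses.

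Newton methods have since reached $\tilde O(d^{3/2}\sqrt T)$ for all convex losses (Bakhtiari et al., 2026). These guarantees make no use of smoothness. This leaves two questions. Are highly smooth losses any easier than general convex ones? And what does an error in the smooth model cost?

**This Work.** We answer both questions on the Euclidean ball. For convex losses that are analytic at a constant scale, the minimax regret is

$$\tilde\Theta\big(d^{5/4}\sqrt T+\sqrt d\,\epsilon T\big),$$

and a Newton method with $O(d^2)$ work per round attains it. This infinite-dimensional class is therefore no harder than convex quadratics. It is also no more sensitive to mis-specification than linear functions.

**Techniques.** Interpolation along a random line estimates the gradient at the iterate almost without bias. Exploration can therefore be wide and rare: we explore in a fraction $k/\sqrt d$ of the rounds.

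To limit the cost of wide exploration, we shrink the sampling ellipsoid using the Hessian *averaged over that ellipsoid*. Shrinking is safe only if large averaged curvature toward a point certifies that the loss there lies well above its tangent plane. Our main structural result, Lemma 8, gives such a certificate for convex analytic functions.

We handle the constraint set with an outer loop. It moves an anchor by mirror descent whenever the Newton iterate drifts too far, and the drift pays for the restart. No focus regions are needed.

**Paper Organization.** Sections 2–4 give the setting, results and related work. Sections 5–7 present the algorithm, its analysis and its implementation, and Section 8 concludes. The appendices contain the remaining proofs.

## 2. Problem Setting and Background

**Notation.** For a symmetric matrix $A$, write $A[w,w']=w^\top Aw'$ and $A[w]=A[w,w]$. If $A\succeq0$, write $\|w\|_A=A[w]^{1/2}$. The vectors $v$ and $b$ are uniform on the unit sphere and the unit ball $\mathbb B^d$, respectively. The letter $C$ denotes absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log(T/\delta)$.

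**Definition 1.** Let $k\ge1$. A continuous convex function $q:\mathcal X\to[-1,1]$ is *$k$-analytic* if it is smooth in the interior of $\mathcal X$ and, at every interior point $x$,

$$|\nabla^jq(x)[w,\dots,w]|\le j!\,k^j\qquad\text{for all }j\ge1\text{ and all }w\text{ with }x\pm w\in\mathcal X.$$

By Cauchy's estimate, it suffices that $\zeta\mapsto q(x+\zeta w)-q(x)$ extends holomorphically to $|\zeta|<1/k$ with modulus at most one. The class is closed under averaging. It includes the following.

- Convex polynomials of degree $k$ bounded by one. This follows from V. A. Markov's bound $|P^{(j)}(0)|\le k^j\max_{[-1,1]}|P|$.
- On $\mathbb B^d$, the functions $\log\sum_i\exp(\langle a_i,x\rangle+c_i)$ with $\|a_i\|\le k/3$, scaled down to have values in $[-1,1]$. The logistic loss is a special case.

**Problem Setting.** In round $t$, the adversary chooses $f_t:\mathcal X\to[-1,1]$ and a $k$-analytic $q_t$, knowing all earlier rounds. The function $f_t$ need not be convex. Put $\epsilon_t=\sup|f_t-q_t|$. The learner knows $k$ and a bound $\mathcal E\ge\sum_t\epsilon_t$. Uniform mis-specification $\epsilon$ corresponds to $\mathcal E=\epsilon T$. We write $\mathbb E_t$ for expectation over the learner's randomness in round $t$.

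### 2.1. One-point Gradient and Hessian Estimates

**Proposition 2.** Let $h$ be twice continuously differentiable near $\mathbb B^d$, and put $h_v(\sigma)=h(\sigma v)$. Then

$$\nabla h(0)=d\,\mathbb E[h_v'(0)v],\qquad \mathbb E\nabla^2h(b)=d\,\mathbb E\big[h_v'(1)vv^\top+h_v(1)(d\,vv^\top-I)\big].$$

We recover $h_v'(0)$, $h_v'(1)$ and $h_v(1)$ by interpolation. For a failure probability $\delta\in(0,1)$, let $L=\lceil4\log(2T/\delta)\rceil$. Let $\sigma_j=\cos\frac{(2j-1)\pi}{2L}$, for $j=1,\dots,L$, be the Chebyshev nodes. In terms of the Chebyshev polynomials $T_i$, their Lagrange basis is $\ell_j=\frac1L\big(1+2\sum_{i=1}^{L-1}T_i(\sigma_j)T_i\big)$. Hence $|\ell_j|\le2$ and $|\ell_j'|\le2L^2$ on $[-1,1]$.

### 2.2. Self-Concordant Barriers

Let $R$ be a $\nu$-self-concordant barrier for $\mathcal X$, with $\nu\ge1$, minimizer $z_0$ and Bregman divergence $\Phi$. Write $\|\cdot\|_z=\|\cdot\|_{\nabla^2R(z)}$, with dual norm $\|\cdot\|_z^*$. We use the following standard facts (Nesterov, 2018), for interior points $z,u$ and $r=\|u-z\|_z$.

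- **(P1)** If $\|w\|_z\le1$, then $z+w\in\mathcal X$.
- **(P2)** $\|\nabla R(z)\|_z^*\le\sqrt\nu$ and $\langle\nabla R(z),u-z\rangle\le\nu$.
- **(P3)** $\Phi(u,z)\ge r-\log(1+r)$ and $\langle\nabla R(u)-\nabla R(z),u-z\rangle\ge r^2/(1+r)$.
- **(P4)** If $u\in(1-1/T)\mathcal X+z_0/T$, then $\Phi(u,z_0)\le\nu\log T$.

For $\mathbb B^d$, the barrier $-\log(1-\|x\|^2)$ has $\nu=1$.

## 3. Main Results

**Theorem 3 (Approximately analytic losses).** Let $1\le k\le\sqrt d$. Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Reg}_T\le C\nu^3L^{13}\Big(\sqrt k\,d^{5/4}\sqrt T+k\sqrt d\,\mathcal E\Big).$$

**Theorem 4 (Lower bounds).** Let $\mathcal X=\mathbb B^d$, with $d\ge2$, $T\ge d^{7/2}$ and $d\ge C\log^2T$. Fix any algorithm.

(a) Some adaptive adversary, using 1-analytic convex quadratics, forces

$$\mathbb E\,\mathrm{Reg}_T\ge \frac{d^{5/4}\sqrt T}{C\log^{3/2}T}.$$

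(b) Let $1\le k\le d^{1/4}$ and $\epsilon\le1/d$. Some fixed loss within $\epsilon$ of a $k$-analytic function forces

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{k\sqrt d\,\epsilon T}{C\log T}.$$

For $k=1$, the analytic function can be taken to be linear.

**Theorem 5 (Quadratics on any body).** Let $\mathcal X$ be any convex body, with $d\ge2$ and $T\ge Cd^{7/2}\log T$. Suppose the adversary is oblivious, each $q_t$ is a convex quadratic, and $\epsilon_t\le\epsilon\le1$. Then some algorithm, not necessarily efficient, has

$$\mathbb E\,\mathrm{Reg}_T\le C\big(d^{5/4}\sqrt{T\log T}+\sqrt d\,\epsilon T\big).$$

**Remarks.**

- Theorems 3 and 4 determine the minimax regret on the ball, up to logarithms, for every constant $k$. They do the same for convex polynomials of every fixed degree at least two.
- Theorem 3 keeps this rate whenever $\nu$ is polylogarithmic, for example on an intersection of a few ellipsoids. For large $\nu$ it is weaker than the general convex bound.
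- The proof uses Definition 1 only for $j\in\{1,2,L\}$. It does not need the extra barrier condition of Suggala et al. (2021, Assumption 3).

| Paper | Losses | Regret on $\mathbb B^d$, up to logarithms |
|---|---|---|
| Suggala et al. (2021) | quadratic, $\epsilon=O(d/\sqrt T)$ | $d^{16}\sqrt T$, under their barrier condition |
| Fokkema et al. (2024) | convex | $d^{7/2}\sqrt T$ |
| Bakhtiari et al. (2026) | convex | $d^{3/2}\sqrt T$ |
| Rajaraman and Han (2026) | convex | at least $d^{4/3}\sqrt T$ |
| **This paper** | within $\epsilon$ of $O(1)$-analytic | $d^{5/4}\sqrt T+\sqrt d\,\epsilon T$, tight |

*Table 1: Comparison with earlier bounds.*

## 4. Related Work

Restarting once the regret is negative goes back to Hazan and Li (2016) and Bubeck et al. (2017). Suggala et al. (2021) combined restarts with Hessian estimates. Lattimore and György (2023), Fokkema et al. (2024) and Bakhtiari et al. (2026) developed Newton methods for general convex losses. Our inner loop is closest to the last of these, from which we take the use of a damped, smoothed Hessian and of leftover negative terms to pay for restarts. The contraction in our outer loop plays the role of the increasing learning rates of Lee et al. (2020).

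Suggala et al. (2024) treat losses whose Hessians are comparable throughout the domain. That condition fails already for $\langle a,x\rangle^4$.

Polyak and Tsybakov (1990), Bach and Perchet (2016) and Akhavan et al. (2020) use higher-order smoothness to reduce the bias of gradient estimates. Our gradient estimate is of their type. Reducing the bias does not by itself control the loss suffered at the query points, which is the difficulty here.

For linear bandits, the price $\sqrt d\,\epsilon$ per round is known (Du et al., 2020; Lattimore et al., 2020), and this is the case $k=1$ of Theorem 4(b). For optimizing approximately convex functions, the corresponding factor is $d$ (Belloni et al., 2015; Risteski and Li, 2016). Theorem 4(b) uses the hiding argument of Singer and Vondrák (2015) and Risteski and Li (2016). The bonus in Theorem 5 follows Liu et al. (2024).

Hidden directions of low curvature appear in the lower bounds of Bakhtiari et al. (2025) and Rajaraman and Han (2026). The way our adversary controls the posterior in Theorem 4(a) is inspired by the density-restoring partitions of Göös et al. (2017).

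## 5. Anchored Bandit Newton Algorithm

For sufficiently large absolute constants $C_1$ and $C_2$, set

$$p=\frac k{\sqrt d},\qquad \Gamma=C_1L^4\Big(\sqrt{\frac{dT}p}+\frac dp+\mathcal E\Big),\qquad \kappa=\frac{10^{-5}}\nu,\qquad \alpha=\frac\kappa{C_2},$$

$$\rho=\frac{L^8k}\alpha,\qquad \gamma=\frac\alpha{d\,\Gamma},\qquad \eta=\frac{\alpha\rho}{\sqrt d\,\Gamma}.$$

Here $p$ is the exploration probability, and $\Gamma$ measures noise and mis-specification together. Note that $\eta/\gamma=\rho\sqrt d$.

**Algorithm 1.** Start with the anchor $z=z_0$ and run for $T$ rounds in total.

1. Begin an epoch, numbering its rounds from 1. Set $x_1=z$ and $M_1=100\rho^2\nabla^2R(z)$.
2. In round $t$, with probability $1-p$, play $y_t=x_t$ and set $\hat g_t=0$ and $\hat H_t=0$. Otherwise draw $v$ and a uniform $j\in\{1,\dots,L\}$, play $y_t=x_t+\sigma_jM_t^{-1/2}v$, and set
$$\hat g_t=\frac{dL}pf_t(y_t)\,\ell_j'(0)\,M_t^{1/2}v,$$
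$$\hat H_t=\frac{dL}pf_t(y_t)\,M_t^{1/2}\big[\ell_j'(1)vv^\top+\ell_j(1)(d\,vv^\top-I)\big]M_t^{1/2}.$$
3. Set $M_{t+1}=M_t+\gamma\hat H_t$ and $x_{t+1}=x_t-\eta M_{t+1}^{-1}\hat g_t$.
4. Compute the drift
$$\hat V_t=M_1[x_{t+1}-z]+\gamma\sum_{s\le t}\hat H_s[x_{t+1}-x_s].$$
If $\hat V_t<\rho^2$, go on to the next round at step 2.
5. Otherwise the epoch is *complete*. Replace $z$ by the solution $z^+$ of
$$\nabla R(z^+)=(1-\kappa)\nabla R(z)+\tfrac18\nabla^2R(z)(x_{t+1}-z),\tag{1}$$
and return to step 1.

If $M_{t+1}$ is not positive definite, or a proposed action has $\|y_t-z\|_z>1$, the algorithm plays $z$ from then on. With high probability, this never happens.

## 6. Analysis

We may assume $d^{3/2}\le T$ and $\rho\le T$, since otherwise Theorem 3 is trivial. Fix an epoch. Call round $t$ *regular* if

$$\tfrac12M_1\preceq M_t\preceq4TM_1\qquad\text{and}\qquad\|x_t-z\|_z\le\tfrac15.$$

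In a regular round, define

$$g_t=\nabla q_t(x_t),\qquad H_t=\mathbb E_b\nabla^2q_t(x_t+M_t^{-1/2}b),$$

$$\phi_t=\mathbb E_v\,q_t(x_t+M_t^{-1/2}v)-q_t(x_t),\qquad D_t(u)=q_t(u)-q_t(x_t)-\langle g_t,u-x_t\rangle.$$

The next three lemmas are proved in Appendices A and B.

**Lemma 6 (One round).** In a regular round,

$$0\preceq H_t\preceq M_1,\qquad 0\le\phi_t\le\frac{\operatorname{tr}(M_t^{-1}H_t)}d,\qquad \mathbb E_tq_t(y_t)\le q_t(x_t)+p\phi_t.$$

Moreover, with $e_t=CL^3(\epsilon_t+2^{-L})$, for all $w$ and $w'$,

$$|\langle\mathbb E_t\hat g_t-g_t,w\rangle|\le e_t\sqrt d\,\|w\|_{M_t},\qquad |(\mathbb E_t\hat H_t-H_t)[w,w']|\le e_t\,d\,\|w\|_{M_t}\|w'\|_{M_t}.$$

For $\omega=(w,\lambda)\in\mathbb R^{d+1}$, put $\omega_s=w-\lambda x_s$ and

$$r_t(\omega)=|\lambda|+\max_{s\le t}\|\omega_s\|_{M_s}.$$

For a point $u$, we abbreviate $r_t((u,1))$ to $r_t(u)$.

**Lemma 7 (Concentration).** With probability at least $1-\delta/2$, the following holds in every epoch. Whenever rounds $1,\dots,t$ are regular, for all $\omega$ and $\omega'$,

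$$\Big|\sum_{s\le t}\langle\hat g_s-g_s,\omega_s\rangle\Big|\le\sqrt d\,\Gamma\,r_t(\omega),\tag{2}$$

$$\Big|\sum_{s\le t}(\hat H_s-H_s)[\omega_s,\omega_s']\Big|\le d\,\Gamma\,r_t(\omega)\,r_t(\omega'),\tag{3}$$

$$\sum_{s\le t}M_s^{-1}[\hat g_s]\le d\,\Gamma^2.\tag{4}$$

**Lemma 8 (Averaged curvature certifies loss).** In a regular round, for every $u\in\mathcal X$ and $a=1+\|u-z\|_z$,

$$H_t[u-x_t]\le CL^8\Big(ka\,D_t(u)+k^2a^2(\phi_t+2^{-L})\Big).$$

No power of the dimension appears in Lemma 8. This is the source of the improved rate.

From now on we work on the event of Lemma 7. Define

$$\bar M_{t+1}=M_1+\gamma\sum_{s\le t}H_s,\qquad W_t(u)=\gamma\sum_{s\le t}H_s[u-x_s],$$

$$U_t(u)=M_1[u-z]+W_t(u),\qquad V_t=U_t(x_{t+1}).$$

In particular, $\bar M_1=M_1$ and $V_0=0$.

**Lemma 9 (Stability).** Every round $t$ is regular and satisfies

$$\tfrac12\bar M_{t+1}\preceq M_{t+1}\preceq2\bar M_{t+1},\qquad V_t\le4\rho^2,\qquad|\hat V_t-V_t|\le49\alpha\rho^2.$$

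Also, $r_t(u)\le3\rho+2\sqrt{U_t(u)}$ for all $u$.

**Proof.** We use induction. Round 1 is regular. Suppose that rounds $1,\dots,t$ are regular and that the claims hold before round $t$. For $s<t$ the epoch did not end, so $V_s\le2\rho^2$.

Applying (3) with $\omega=\omega'=(w,0)$ gives

$$|(M_{t+1}-\bar M_{t+1})[w]|\le\alpha\max_{s\le t}M_s[w]\le2\alpha\bar M_{t+1}[w].$$

This proves the matrix bounds. They imply $M_{s+1}\succeq M_s/4$, so (4) gives

$$\eta^2\sum_{s\le t}M_{s+1}^{-1}[\hat g_s]\le4\alpha^2\rho^2.\tag{5}$$

In particular, $\|x_{t+1}-x_t\|_{\bar M_{t+1}}\le\rho/2$.

The function $\sqrt{U_t}$ is the Euclidean norm of an affine map whose linear part induces the norm $\|\cdot\|_{\bar M_{t+1}}$. Since $U_t(x_t)=V_{t-1}$, the triangle inequality gives

$$\sqrt{V_t}\le\sqrt{V_{t-1}}+\rho/2\le2\rho,\qquad \|u-x_s\|_{\bar M_s}\le\sqrt{U_{s-1}(u)}+\sqrt{V_{s-1}}\quad(s\le t).$$

The second inequality yields the bound on $r_t(u)$. Thus $r_t(x_{t+1})\le7\rho$, and (3) bounds $|\hat V_t-V_t|$.

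Finally, $V_t\le4\rho^2$ gives $\|x_{t+1}-z\|_z\le1/5$. Lemma 6 and $\gamma\le1$ give $\bar M_{t+1}\preceq(T+1)M_1$. Hence the next round is regular. ∎

**Lemma 10 (Regret in one epoch).** Let $t$ be the last round of an epoch and put $h=x_{t+1}-z$. For every $u\in\mathcal X$, with $a=1+\|u-z\|_z$,

$$\eta\sum_{s\le t}\big(q_s(x_s)+p\phi_s-q_s(u)\big)\le M_1[h,u-z]-\tfrac12V_t+C\alpha\rho^2a.$$

The constant $C$ does not depend on $C_2$.

**Proof.** *Exploration.* We have $\gamma H_s\preceq\bar M_s$, and $x\le2\log(1+x)$ on $[0,1]$. Lemmas 6 and 9 therefore give

$$\gamma\sum_s\phi_s\le\frac{2\gamma}d\sum_s\operatorname{tr}(\bar M_s^{-1}H_s)\le\frac4d\log\frac{\det\bar M_{t+1}}{\det M_1}\le4L.\tag{6}$$

Consequently, $\eta p\sum_s\phi_s\le4Lk\rho\le4\alpha\rho^2$.

*Linear terms.* The update rule gives

$$2\eta\langle\hat g_s,x_s-u\rangle=M_{s+1}[u-x_s]-M_{s+1}[u-x_{s+1}]+\eta^2M_{s+1}^{-1}[\hat g_s].$$

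Sum over $s$, and use the identity $A[u-x]-A[u-x']=2A[u-x,x'-x]-A[x'-x]$ with $x'=x_{t+1}$. This yields

$$\eta\sum_s\langle\hat g_s,x_s-u\rangle=M_1[h,u-z]-\tfrac12\hat V_t+\gamma\sum_s\hat H_s[u-x_s,x_{t+1}-x_s]+\frac{\eta^2}2\sum_sM_{s+1}^{-1}[\hat g_s].$$

Write $W=W_t(u)$. By Lemma 9, $r_t(u)\le20\rho a+2\sqrt W$. Replacing $\hat g_s$ by $g_s$ on the left costs at most $\alpha\rho\,r_t(u)$, by (2). Replacing $\hat H_s$ by $H_s$ in the cross term costs at most $7\alpha\rho\,r_t(u)$, by (3). By Cauchy–Schwarz, the resulting cross term is at most $\sqrt{WV_t}\le2\rho\sqrt W$. Together with (5) and Lemma 9, this gives

$$\eta\sum_s\langle g_s,x_s-u\rangle\le M_1[h,u-z]-\tfrac12V_t+C\alpha\rho^2a+3\rho\sqrt W.\tag{7}$$

*Curvature.* Put $\mathcal D=\sum_sD_s(u)$. Lemma 8 and (6) give

$$W\le CL^8ka\gamma\mathcal D+CL^9k^2a^2.$$

By the AM–GM inequality and $\gamma/\eta\le1/\rho$,

$$3\rho\sqrt W\le\eta\mathcal D+C\rho^2L^8ka\frac\gamma\eta+C\rho L^5ka\le\eta\mathcal D+C\alpha\rho^2a.$$

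Substitute this into (7), use $q_s(x_s)-q_s(u)=\langle g_s,x_s-u\rangle-D_s(u)$, and add the exploration bound. ∎

**Proof of Theorem 3.** Let $u\in(1-1/T)\mathcal X+z_0/T$. Fix an epoch, and put $r=\|u-z\|_z$ and $m=(u+z)/2$. By (P2), $\langle\nabla R(m),u-z\rangle\le2\nu$. By (P3),

$$\langle\nabla R(m)-\nabla R(z),u-z\rangle\ge\frac{r^2}{2+r}\ge r-2.$$

With $a=1+r$, it follows that

$$a+\langle\nabla R(z),u-z\rangle\le5\nu.\tag{8}$$

Define $z^+$ by (1), even if the epoch is the last one, and put $\theta=\nabla R(z^+)-\nabla R(z)$. Then

$$(\|\theta\|_z^*)^2\le\tfrac1{32}\|h\|_z^2+2\kappa^2\nu\le\tfrac14.$$

By (P3),

$$\Phi(z,z^+)=\langle\theta,z^+-z\rangle-\Phi(z^+,z)\le\sup_{x\ge0}\big(x\|\theta\|_z^*-x+\log(1+x)\big)\le(\|\theta\|_z^*)^2.$$

We also have the two identities

$$\langle\theta,u-z\rangle=\Phi(u,z)-\Phi(u,z^+)+\Phi(z,z^+),\qquad\nabla^2R(z)h=8\theta+8\kappa\nabla R(z).$$

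Divide Lemma 10 by $100\rho^2$, and take $C_2$ so large that its last term is at most $8\kappa a$. The preceding bounds, (8), and $\|h\|_z^2\le V_t/(100\rho^2)$ give

$$\frac\eta{100\rho^2}\sum_{s\le t}\big(q_s(x_s)+p\phi_s-q_s(u)\big)\le8\big(\Phi(u,z)-\Phi(u,z^+)\big)-\frac{V_t}{400\rho^2}+56\kappa\nu.$$

In a complete epoch, $V_t\ge\rho^2/2$, so the last two terms have a negative sum. At most one epoch is incomplete. Summing over epochs and using (P4),

$$\sum_{t=1}^T\big(q_t(x_t)+p\phi_t-q_t(u)\big)\le\frac{100\rho^2}\eta(8\nu\log T+1)\le C\nu^3L^9k\sqrt d\,\Gamma.$$

This holds for all such $u$ simultaneously.

By Lemma 6 and Azuma's inequality, with probability at least $1-\delta/2$, passing to $q_t(y_t)$ costs at most $C\sqrt{TL}$. Passing to all $u\in\mathcal X$ costs at most 2, by convexity. Passing from $q_t$ to $f_t$ costs at most $2\mathcal E$. Finally,

$$k\sqrt d\,\Gamma=C_1L^4\big(\sqrt k\,d^{5/4}\sqrt T+d^2+k\sqrt d\,\mathcal E\big),$$

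and $d^2\le d^{5/4}\sqrt T$. ∎

## 7. Implementation

**Newton update.** Maintain a factor $A$ with $AA^\top=M_t$, together with $A^{-1}$. By rotational symmetry, $Av$ and $A^{-\top}v$ can replace $M_t^{1/2}v$ and $M_t^{-1/2}v$. The update has the form $M_{t+1}=A(c_1I+c_2vv^\top)A^\top$, so both matrices can be updated in $O(d^2)$ operations.

**Restart test.** The drift is the value of a quadratic whose $O(d^2)$ coefficients are running sums.

**Anchor update.** In general, (1) requires minimizing $R$ plus a linear function once per epoch. On the ball it has a closed-form solution, and $\nabla^2R$ is a multiple of the identity plus a rank-one matrix. Given the $O(L)$ interpolation weights, every round on the ball therefore takes $O(d^2)$ arithmetic operations and storage.

## 8. Conclusion

On the Euclidean ball, convex analytic losses have the minimax regret of convex quadratics and the robustness of linear losses. Both are attained without estimating any derivative of order above two.

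**Future work.** We do not know whether the factor $\nu^3$ can be removed for analytic losses, as Theorem 5 does for quadratics. We have not determined the best dependence on $k$ in the $\sqrt T$ term, or in the mis-specification term for $k>d^{1/4}$. Adapting to unknown $k$ and $\mathcal E$ is also left open.

## References

- A. Akhavan, M. Pontil, A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. NeurIPS, 2020.
- F. Bach, V. Perchet. Highly-smooth zero-th order online optimization. COLT, 2016.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- A. Bakhtiari, T. Lattimore, C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT, 2025.
- A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing. COLT, 2015.
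- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
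- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.
- N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
- Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.
- A. Suggala, P. Ravikumar, P. Netrapalli. Efficient bandit convex optimization: beyond linear losses. COLT, 2021.
- A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT, 2024.

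## Appendix A. Proofs of Proposition 2 and Lemmas 6 and 8

**Proof of Proposition 2.** The first identity follows from $\mathbb E\,vv^\top=I/d$. For the second, the divergence theorem gives $\mathbb E\nabla^2h(b)=d\,\mathbb E[\nabla h(v)v^\top]$. Split the gradient into radial and tangential parts, $\nabla h(v)=h_v'(1)v+\nabla_Sh(v)$. Integration by parts on the sphere reads $\mathbb E\nabla_SF=(d-1)\mathbb E[Fv]$. Applying it to each function $F=h\,v_i$ gives $\mathbb E[\nabla_Sh\,v^\top]=\mathbb E[h(v)(d\,vv^\top-I)]$. ∎

In the next two proofs we drop the index $t$. By (P1) and Definition 1,

$$|\nabla^jq(x')[w,\dots,w]|\le j!\,(2k\|w\|_z)^j\qquad\text{whenever }\|x'-z\|_z\le\tfrac12.\tag{9}$$

In a regular round, $\|M^{-1/2}v\|_z\le\sqrt2/(10\rho)\le1/(16k)$. Put $P_v(\sigma)=q(x+\sigma M^{-1/2}v)$, and let $\tilde P_v$ be its Taylor polynomial of degree $L-1$ at zero. By (9), $|P_v^{(L)}|\le L!\,4^{-L}$ on $[-2,2]$. Hence

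$$|P_v-\tilde P_v|\le2^{-L}\ \text{ on }[-2,2],\qquad|P_v'-\tilde P_v'|\le2^{-L}\ \text{ on }[-1,1].\tag{10}$$

Let $\psi(\sigma)=\mathbb E_vP_v(\sigma)-q(x)$. This function is even and convex, with $\psi(0)=0$ and $\psi(1)=\phi$.

**Proof of Lemma 6.** Convexity and (9) give $0\le H[w]\le8k^2\|w\|_z^2\le M_1[w]$. Taking traces in Proposition 2 gives $\operatorname{tr}(M^{-1}H)=d\,\psi'(1)\ge d\,\phi\ge0$. Since $\psi(\sigma_j)\le\phi$, the bound on the expected loss follows.

Interpolation reproduces $\tilde P_v$ exactly. By (10), the values $f(x+\sigma_jM^{-1/2}v)$ differ from $\tilde P_v(\sigma_j)$ by at most $\epsilon+2^{-L}$. Their sums with weights $\ell_j'(0)$, $\ell_j'(1)$ and $\ell_j(1)$ therefore differ from $P_v'(0)$, $P_v'(1)$ and $P_v(1)$, respectively, by at most $3L^3(\epsilon+2^{-L})$. The bias bounds now follow from Proposition 2, because for unit vectors $e$ and $e'$,

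$$\mathbb E|\langle v,e\rangle|\le d^{-1/2},\qquad\mathbb E|\langle v,e\rangle\langle v,e'\rangle|\le d^{-1}.\qquad∎$$

**Proof of Lemma 8.** By (10), $\psi$ is within $2^{-L}$ of a polynomial of degree less than $L$ on $[-2,2]$. Also, $0\le\psi\le\phi$ on $[-1,1]$. Chebyshev's growth inequality and $T_L(1+L^{-2})\le\cosh\sqrt2<3$ give

$$\psi(1+L^{-2})\le3\phi+4\cdot2^{-L}.\tag{11}$$

Put $w=u-x$, so that $\|w\|_z\le a$, and let $\beta=1/(8L^2ka)$. For $\tau\in[0,1]$, define

$$F(\tau)=\mathbb E_b\,D\big(x+M^{-1/2}b+\tau\beta w\big).$$

Then $F''(0)=\beta^2H[w]$. The function $D$ is convex and nonnegative, and it vanishes at $x$. Its argument above equals

$$(1-\beta)\Big(x+\frac{M^{-1/2}b}{1-\beta}\Big)+\beta(x+\tau w).$$

Since $\|b\|/(1-\beta)\le1+L^{-2}$, convexity and (11) give

$$0\le F(\tau)\le3\phi+4\cdot2^{-L}+\beta D(u).$$

All points in the definition of $F$ lie within $\|\cdot\|_z$-distance $1/2$ of $z$, and $2k\|\beta w\|_z\le1/4$. By (9), $F$ is within $2^{-L}$ on $[0,1]$ of its Taylor polynomial of degree $L-1$ at zero. Applying Markov's polynomial inequality twice gives

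$$\beta^2H[w]\le4L^4\big(3\phi+5\cdot2^{-L}+\beta D(u)\big).$$

Divide by $\beta^2$. ∎

## Appendix B. Proof of Lemma 7

Condition on the history at the start of an epoch. Stop all sums when the epoch ends or just before its first irregular round. Regularity of a round is determined before that round is played.

Fix nonzero $\omega$ and $\omega'$. The quantities $r_s(\omega)$ are predictable and nondecreasing. Consider either of the two sequences

$$X_s=\frac{\langle\hat g_s,\omega_s\rangle}{\sqrt d\,r_s(\omega)},\qquad X_s=\frac{\hat H_s[\omega_s,\omega_s']}{d\,r_s(\omega)\,r_s(\omega')}.$$

Let $X_s^\circ$ be the same expression with $g_s$ or $H_s$ in place of the estimate.

The variable $X_s$ vanishes with probability at least $1-p$. In an exploration round, for some predictable unit vectors $e$ and $e'$,

$$|X_s|\le\frac{CL^3}p\big(1+d\langle v,e\rangle^2+d\langle v,e'\rangle^2\big).$$

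The variable $\sqrt d\langle v,e\rangle$ is subgaussian with an absolute constant. Thus $\mathbb E_s|X_s|^j\le j!\,p\,(CL^3/p)^j$ for all $j\ge2$. By Bernstein's inequality for martingales, with probability at least $1-2e^{-x}$,

$$\max_t\Big|\sum_{s\le t}(X_s-\mathbb E_sX_s)\Big|\le CL^3\big(\sqrt{Tx/p}+x/p\big).$$

By Lemma 6, $\sum_s|\mathbb E_sX_s-X_s^\circ|\le CL^3(\mathcal E+1)$. Take $x=C'dL$, and take $C_1$ large in terms of $C'$. Then all partial sums of $X_s-X_s^\circ$ are at most $\Gamma/4$ in absolute value. Summation by parts against the nondecreasing normalizers gives (2) and (3) for this pair, with $\Gamma/2$ in place of $\Gamma$.

Each $r_t$ is a norm on $\mathbb R^{d+1}$, and regularity gives $r_1\le r_t\le C\rho\sqrt T\,r_1$. The sums in (2) and (3) are linear and bilinear forms. Their norms with respect to $r_1$ are deterministically at most $T^C$, because $d,L,\rho\le T$. It therefore suffices to treat all pairs from a $T^{-C}$-net of the unit sphere of $r_1$. There are at most $e^{CdL}$ such pairs and at most $T$ epochs. For large $C'$, a union bound gives (2) and (3) with failure probability at most $\delta/4$.

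Finally, with probability at least $1-\delta/4$, there are at most $2pT+CL$ exploration rounds. Each has $M_s^{-1}[\hat g_s]\le(2dL^3/p)^2$. This gives (4). ∎

## Appendix C. Proof of Theorem 4

Put $\Lambda^2=8(2+3\log T)$.

### C.1. Part (a)

The adversary draws $G\sim N(0,I_d)$. It maintains a record $\mathcal H$ and an orthogonal projection $P$, initially $I$. The record contains the past actions, the past observations and some further facts about $G$. Given $\mathcal H$, the learner's next action is independent of $G$.

**Controlling the posterior.** Before each round, the adversary repeats the following test for as long as possible.

- Choose a unit vector $e$ in the range of $P$ with $\Pr(|\langle G,e\rangle|>\Lambda\mid\mathcal H)>T^{-3}$.
- Record whether $|\langle G,e\rangle|>\Lambda$.
- If so, record $\langle G,e\rangle$ and replace $P$ by $P-ee^\top$.

By lower semicontinuity, it suffices to search a countable dense set of directions. At most $d$ tests succeed, so the procedure ends almost surely.

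Consider the nonnegative potential

$$\Psi=\mathrm{KL}\big(\mathrm{law}(PG\mid\mathcal H)\,\big\|\,N(0,P)\big)+\tfrac18\|(I-P)G\|^2.$$

It is initially zero. Recording a variable $Y$ raises its expectation by at most the mutual information $I(G;Y\mid\mathcal H)$.

For a test with success probability $\pi>T^{-3}$, recording the outcome costs at most $\pi(1+3\log T)$. After a success, put $Z=\langle G,e\rangle$. By the chain rule, recording $Z$ and removing $e$ lowers the expected first term by

$$\mathrm{KL}\big(\mathrm{law}(Z\mid\mathcal H)\,\|\,N(0,1)\big)\ge\tfrac14\mathbb E[Z^2\mid\mathcal H]-1,$$

where we used the Donsker–Varadhan inequality. The second term rises by $Z^2/8$. The net expected decrease is at least $\Lambda^2/8-1=1+3\log T$. Hence a test does not raise $\mathbb E\Psi$. By Fatou's lemma, neither does the whole procedure.

**The losses.** Let $P_t$ be the projection in round $t$. For a small absolute constant $c$, set

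$$w_t=\frac{P_tG}{\max\{\|P_tG\|,\sqrt d/2\}},\qquad\Delta=\frac{c\,d^{5/4}}{\sqrt{T\log^3T}},$$

$$f_t(x)=\Delta\sqrt d\,\big(\|P_tx\|^2-\langle w_t,x\rangle^2\big)-\Delta\langle w_t,x\rangle+\xi_t.$$

The offsets $\xi_t$ are independent centered Gaussians of variance $1/(32\log T)$. Since $\Delta\sqrt d\le1/4$, the loss is a 1-analytic convex quadratic whenever $|\xi_t|\le1/2$. Some offset violates this with probability at most $T^{-3}$. Switching to zero losses from that round on changes the expected regret by $O(T^{-2})$, so we may analyze the untruncated game. The offsets cancel in the regret.

**Information and cost.** Put $n_t=\|P_ty_t\|^2$ and $N=\mathbb E\sum_tn_t$. Given $\mathcal H$ and $y_t$, with probability at least $1-T^{-3}$ we have $|\langle w_t,y_t\rangle|\le2\Lambda\sqrt{n_t/d}$. In that case,

$$\big|f_t(y_t)-\xi_t-\Delta\sqrt d\,n_t\big|\le6\Lambda^2\Delta\sqrt{n_t/d}.\tag{12}$$

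The left side is always at most one. Since $d\ge C\log^2T$, the learner's expected total loss, without offsets, is at least $\Delta\sqrt d\,N-\Delta T/16$. If $N\ge T/\sqrt d$, comparison with the origin finishes the proof.

Suppose instead that $N<T/\sqrt d$. The information in an observation is at most the mean square of the left side of (12), divided by twice the noise variance. For small $c$, we get

$$\tfrac18\mathbb E\|(I-P_T)G\|^2\le\mathbb E\Psi\le C\log^3T\cdot\frac{\Delta^2N}d+1\le\frac d{200}.$$

With probability at least $1/2$, we therefore have both $\|(I-P_T)G\|^2\le d/4$ and $d/2\le\|G\|^2\le4d$. On this event, $\|P_tG\|\ge\sqrt d/2$ in every round, and so

$$f_t(G/\|G\|)-\xi_t=-\Delta\frac{\|P_tG\|}{\|G\|}\le-\frac\Delta4.$$

Off this event, compare with the origin. The expected regret is at least $\Delta T/8-\Delta T/16$. ∎

### C.2. Part (b)

Draw $u$ uniformly from the unit sphere, and write $s=\langle u,x\rangle$. Let $\Delta=\epsilon k\sqrt d/(5\Lambda^2)$, and define

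$$q(x)=\Delta\sqrt{k^2(\|x\|^2-s^2)+(2-s)^2},\qquad q_0(x)=\Delta\sqrt{k^2\|x\|^2+4}.$$

The function $q$ is a norm of an affine map, so it is convex. Its minimum on the ball is $q(u)=\Delta$.

Along a line $x+\zeta w$ with $\|w\|\le1$, it has the form $\Delta\|a_0+\zeta a_1\|$, where $1\le\|a_0\|\le k+3$ and $\|a_1\|\le k$. Any complex root of the quadratic under the square root has modulus $\|a_0\|/\|a_1\|\ge1/k$. The function therefore extends holomorphically to $|\zeta|<1/k$, with modulus at most $\Delta(k+4)\le1$. By Cauchy's estimate, $q$ is $k$-analytic.

On the set $S=\{x:|s|\le\Lambda\|x\|/\sqrt d\}$, using $k\le d^{1/4}$,

$$|q(x)-q_0(x)|\le\Delta\frac{k^2s^2+4|s|}{\sqrt{k^2\|x\|^2+4}}\le\Delta\Big(\frac{k\Lambda^2}d+\frac{4\Lambda}{k\sqrt d}\Big)\le\epsilon.$$

Let the loss in every round equal $q_0$ on $S$ and $q$ elsewhere.

The learner's actions against $q_0$ are independent of $u$. They all lie in $S$ with probability at least $1-2Te^{-\Lambda^2/2}\ge1/2$. In that case, the run against our loss is identical, and the learner loses at least $2\Delta$ per round. The point $u$ lies outside $S$ and has loss $\Delta$, and no point has a smaller loss. Hence $\mathbb E\,\mathrm{Reg}_T\ge\Delta T/2$, and some fixed $u$ attains this bound.

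For the linear case, repeat the argument with $q(x)=-\Delta\langle u,x\rangle$, $q_0=0$ and $\Delta=\epsilon\sqrt d/\Lambda$. ∎

## Appendix D. Proof of Theorem 5

Place $\mathcal X$ in John's position. Quadratics bounded by one on $\mathcal X$ are then $Cd$-Lipschitz on it. At a total cost of one, we may therefore compare with points of a finite net $\mathcal N\subset\mathcal X$ satisfying $\log|\mathcal N|\le Cd\log T$.

The Kiefer–Wolfowitz theorem says that every $n$-dimensional space of functions on $\mathcal N$ admits a distribution $\pi$ with $\max h^2\le n\,\mathbb E_\pi h^2$ for all $h$ in the space. Let $\pi_0$ be the average of such distributions for affine functions and for quadratics. In this appendix, set

$$p=d^{-1/2},\qquad\eta=d^{-1/4}\sqrt{\log T/T},\qquad\beta=C_3\eta d^2,$$

where $C_3$ is a large constant. The assumption on $T$ ensures $\beta\le1/2$.

**Estimates.** The algorithm maintains exponential weights $w$ on $\mathcal N$, with learning rate $\eta$ and mean $\mu$. In each round, put $\pi=(1-\beta)w+\beta\pi_0$. For $i=1,2$, let $K_i$ be the reproducing kernel in $L^2(\pi)$ of the homogeneous polynomials of degree $i$ in $x-\mu$. Then

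$$\mathbb E_{y\sim\pi}K_i(x,y)^2=K_i(x,x),\qquad\mathbb E_{x\sim w}K_i(x,x)\le2d^i,\qquad|K_i|\le6d^i/\beta.\tag{13}$$

Write $q_t=q_t(\mu)+h_1+h_2$, where $h_i$ is homogeneous of degree $i$ in $x-\mu$. By convexity, $h_2\ge0$. We have

$$h_i(y)=\sum_{\sigma\in\{0,1/2,1\}}c_{i,\sigma}\,q_t(\mu+\sigma(y-\mu)),\qquad c_1=(-3,4,-1),\quad c_2=(2,-4,2).$$

With probability $1-p$, play $\mu$ and set $\hat h=0$. Otherwise draw $y\sim\pi$ and a uniform $\sigma$, play $y_t=\mu+\sigma(y-\mu)$, and set

$$\hat h(x)=\frac3pf_t(y_t)\big(c_{1,\sigma}K_1(x,y)+p\,c_{2,\sigma}K_2(x,y)\big).$$

Put $h=h_1+ph_2$. The reproducing property and (13) give

$$|\mathbb E_t\hat h(x)-h(x)|\le B(x):=8\epsilon\Big(\sqrt{K_1(x,x)}+p\sqrt{K_2(x,x)}\Big).$$

Update the weights with the loss $\tilde h=\hat h-B$.

**Regret.** Since $\mathbb E_wh_1=0$ and $h_2\ge0$, for every $u\in\mathcal N$,

$$\mathbb E_tq_t(y_t)-q_t(u)\le\mathbb E_wh-h(u)+2p\beta\le\mathbb E_t\big[\mathbb E_w\tilde h-\tilde h(u)\big]+2\,\mathbb E_wB+2p\beta.$$

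By (13), for $C_3$ large enough,

$$\mathbb E_wB\le C\sqrt d\,\epsilon,\qquad\mathbb E_t\mathbb E_w\tilde h^2\le C(d/p+pd^2)\le Cd^{3/2},\qquad\eta|\tilde h|\le C\eta d^2/\beta\le1.$$

The standard second-order bound for exponential weights now gives

$$\mathbb E\,\mathrm{Reg}_T\le\frac{Cd\log T}\eta+C\eta d^{3/2}T+2p\beta T+C\sqrt d\,\epsilon T+1.$$

The term $C\sqrt d\,\epsilon T$ includes the cost of passing from $q_t$ to $f_t$. Substituting the values of $p$, $\eta$ and $\beta$ proves the theorem. ∎
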